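# THE BARCODE OF DECODER ATTENTION LIES UNDER A SHARP FIRST-ORDER ENVELOPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Vietoris–Rips barcode of an attention graph is known to lie within one number, the coning defect $\delta_s$, of the star diagram at a sink $s$ (Anonymous, 2026). That number is a maximum over all pairs of tokens, and it gives no useful control of total persistence in positive degree unless the number of bars is known. We replace it by an *envelope barcode*, built from the distances to $s$ and each vertex's sorted distances to its predecessors. For every finite symmetric dissimilarity and every vertex order starting at $s$, the envelope bounds all persistent Betti numbers in every degree $k\ge1$. In degree 1 it also bounds the error of a first-order estimate of the 0D barcode. In each degree, every prescribed family of defects attains the envelope once defect-free vertices are added. For $p\ge k$ we deduce that the $\ell^p$ norm of the degree-$k$ bar lengths is at most $1/k$ times the $\ell^p$ norm of the per-vertex tail sums of the defects. The constant is attained, and no constant works for $p<k$. For causal attention $A$ with distance $1-\max(A,A^\top)$, with or without a sink, the whole barcode is approximated by a diagram of row maxima, with bottleneck error at most the greatest second-largest off-diagonal entry of a row. The largest possible 1D total persistence on $N$ tokens is exactly $\sum_{u=1}^{N-1}(1-1/\lceil u/2\rceil)$. The results are theoretical; we report no experiments.

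## 1 INTRODUCTION

Several text classifiers and hallucination detectors compute persistent homology from a transformer's attention matrix (Kushnareva et al., 2021; Bazarova et al., 2026). Decoder attention often concentrates on one token, the sink (Xiao et al., 2024), and Anonymous (2026) showed that this constrains the barcode. For a dissimilarity $D$ on $N$ vertices and a vertex $s$, put
$$\delta_s=\max_{u\ne v;\ u,v\ne s}\big[\max(D_{su},D_{sv})-D_{uv}\big]_+,\qquad S_s=\sum_{u\ne s}D_{su}.$$
Their Theorem 1 says that bars of positive degree have length at most $\delta_s$. Total persistence $P_k$ therefore satisfies $P_k\le\delta_s|\mathrm{dgm}_k|$ for $k\ge 1$. In degree 0, $S_s-(N-2)\delta_s\le P_0\le S_s$, and the largest finite death is within $\delta_s$ of $\max_uD_{su}$.

These bounds lose information in three ways. One exceptional pair of tokens sets the error for the whole graph. The bound on $P_k$ contains the size of the unknown barcode. Without a sink, the bounds say little: for two models with no first-token sink, that paper reports median $\delta_0$ of 0.82 to 0.84, while the longest 1D bar is typically 2–5% of $\delta_0$ (its Table 4).

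We address all three by inserting the vertices one at a time. A vertex can create a $k$-dimensional class only when it has at least $2k$ earlier neighbours, and a Turán-type bound limits how many classes it creates. None of these classes survives once that vertex and its predecessors are all joined to $s$. Recording these facts at every pair of scales gives a barcode that dominates the true one.

**Contributions.**

1. **An envelope for the whole barcode** (§3). Theorem 1 bounds every persistent Betti number in positive degree by first-order data. It contains the theorem of Anonymous (2026), replaces the largest defect by the $2k$-th largest defect of a vertex in degree $k$, and removes the factor $|\mathrm{dgm}_k|$. It also determines $S_s-P_0$ within a factor of 2.
2. **A critical exponent and a reduction that needs no sink** (§3). Corollary 2 gives a size-independent $\ell^p$ inequality in degree $k$ exactly when $p\ge k$, with the best constant. Corollary 3 applies to every causal attention matrix.
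3. **Optimality** (§4). After padding with defect-free vertices, every family of defects attains the envelope in any chosen degree (Theorem 2). For causal attention we find the exact maximum of $P_1$, and the order $N^k$ of the maximum of $P_k$ for fixed $k$ (Proposition 3).

## 2 BACKGROUND AND RELATED WORK

**Topology of attention.** TOHA (Bazarova et al., 2026) scores a head by a minimum spanning forest that attaches the response to the prompt. Binkowski et al. (2026) related this score to sinks qualitatively. The closest work to ours is Anonymous (2026), from which we take the setting, the coning defect and the idea of comparing the filtration with a cone at $s$. The cone argument itself is classical (Barmak & Minian, 2012).

**Bounds on bar lengths.** For metric spaces, individual lifespans are bounded by the spread (Lim et al., 2024) and by various widths (Balitskiy et al., 2024). Mémoli & Okutan (2021) remove nearly dominated vertices and add up the resulting interleaving errors. For sums over bars, the general tool is the cellular Wasserstein stability theorem of Skraba & Turner (2020), which charges every simplex whose filtration value moves. Applied to the cone comparison and restricted to simplices of dimensions $k$ and $k+1$, it charges the $j$-th defect of a vertex up to $\binom jk$ times. Our multiplicity is $O(j^{k-1})$, vanishes for $j<2k$, and is attained.

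**Extremal Betti numbers.** Turán graphs maximize each Betti number among flag complexes with a given number of vertices (Kozlov, 1997; Beers & Botnan, 2025; see also Adamaszek, 2014). Beers & Botnan (2025, Corollary 12) use this to bound the change in a Betti number when one vertex is added, and we use their step as it stands. The degree threshold $2k$ appears in Kahle (2009). Our additions are the two-scale form relative to the cone, the coupling of degrees 0 and 1, and the matching constructions. Beers & Botnan also maximize total persistence within classes of filtrations that add one edge per unit of time. Our constraint, row normalization, is a different one.

## 3 THEORY: SORTED DEFECTS BOUND THE VIETORIS–RIPS BARCODE

Throughout, $D$ is a symmetric non-negative matrix with zero diagonal on a set $V$ of $N\ge2$ vertices. No triangle inequality is assumed. For $t\ge0$, $K_t$ is the flag complex of the graph $\{uv:D_{uv}\le t\}$. Its degree-$k$ barcode over a fixed field is $\mathrm{dgm}_k(D)$, and $P_k$ is the sum of the finite bar lengths.

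For a finite multiset $B$ of bounded intervals $[b,d)$, let $\|B\|_p$ be the $\ell^p$ norm of their lengths, and put
$$\rho_B(t,t')=\#\{[b,d)\in B:\ b\le t,\ d>t'\}\qquad(t\le t').$$
For $B=\mathrm{dgm}_k(D)$ with $k\ge1$, this is the rank of $H_k(K_t)\to H_k(K_{t'})$. We write $B\sqsubseteq B'$ if $\rho_B\le\rho_{B'}$ everywhere. This implies that each persistence landscape function of $B$ (Bubenik, 2015) lies below the corresponding function of $B'$.

**Fact 1** (Gower & Ross, 1969). *The finite 0D deaths $w_1\le\dots\le w_{N-1}$, zeros included, are the edge weights of a minimum spanning tree (MST). Thus $\tilde\beta_0(K_t)=\#\{j:w_j>t\}$.*

**Fact 2** (Kozlov, 1997; Beers & Botnan, 2025, Proposition 8 and Theorem 10). *For $k\ge1$ and $d\ge 0$, write $d=n_1+\dots+n_k$ with parts differing by at most one, and put $T_k(d)=\prod_i[n_i-1]_+$. Every flag complex on $d$ vertices has $\tilde\beta_{k-1}\le T_k(d)$. Equality holds for the Turán complex, the join of discrete sets of sizes $n_1,\dots,n_k$.*

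The function $T_k$ is non-decreasing, vanishes below $2k$, and has $T_k(2k)=1$. Put $\tau_k(j)=T_k(j)-T_k(j-1)$. In particular $\tau_1(1)=0$ and $\tau_1(j)=1$ for $j\ge2$.

**Definition 1** (Defects, envelope, parent diagram). Fix a total order $\prec$ on $V$ that starts at $s$. Put $r_u=D_{su}$ and $\bar r_u=\max_{v\preceq u}r_v$. For $u\ne s$, let $b_{u,1}\le b_{u,2}\le\cdots$ be the distances from $u$ to its predecessors.

- The *defects* of $u$ are $e_{u,j}=[\bar r_u-b_{u,j}]_+$, with $e_{u,j}=0$ if $u$ has fewer than $j$ predecessors. Put $\delta^{(j)}=\max_ue_{u,j}$.
- For $k\ge1$, the *envelope* $\Lambda_k$ contains $\tau_k(j)$ copies of $[b_{u,j},\bar r_u)$ for each $(u,j)$ with $e_{u,j}>0$.
- The *parent diagram* $\Pi$ has, in degree 0, one infinite bar and the bars $[0,\mu_u)$, where $\mu_u=b_{u,1}$. It is empty in higher degrees. We write $\mu_{(1)}\le\dots\le\mu_{(N-1)}$ for the sorted values.
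- The *excess* of $u\ne s$ is $\gamma_u=r_u-\min_{v\ne u}D_{uv}\ge0$, and $\Gamma=\sum_{u\ne s}\gamma_u$.

We call $\prec$ a *sink order* if $r_u$ is non-decreasing along it. Then $\bar r_u=r_u$, and the definitions give
$$\delta_s=\max_u\gamma_u=\delta^{(1)}\ge\delta^{(2)}\ge\delta^{(3)}\ge\cdots.\tag{1}$$
The first equality does not involve the order.

**Theorem 1** (Envelope reduction). *For every $D$, every vertex $s$ and every order starting at $s$:*

*(a) $\mathrm{dgm}_k(D)\sqsubseteq\Lambda_k$ for all $k\ge1$. Hence every bar of degree $k$ has length at most $\delta^{(2k)}$, and every non-decreasing convex $\varphi$ with $\varphi(0)=0$ satisfies*
$$\sum_{I\in\mathrm{dgm}_k(D)}\varphi(|I|)\ \le\ \sum_{u\ne s}\sum_{j\ge2k}\tau_k(j)\,\varphi(e_{u,j}).\tag{2}$$

*(b) $w_j\le\mu_{(j)}$ for all $j$. If $G$ is the multiset of non-empty gaps $[w_j,\mu_{(j)})$, then $\mathrm{dgm}_1(D)\sqcup G\sqsubseteq\Lambda_1$. So the bounds in (a) for $k=1$ remain true when the gaps are counted as additional bars. In particular,*
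$$0\ \le\ \sum_{u\ne s}\mu_u-P_0\ \le\ \sum_{u\ne s}\sum_{j\ge2}e_{u,j}-P_1.\tag{3}$$

*(c) The finite 0D deaths can be labelled $w(u)$, $u\ne s$, so that $r_u-\gamma_u\le w(u)\le r_u$, with $w(u)=r_u$ for at least one $u$. Moreover,*
$$\Gamma/2\ \le\ S_s-P_0\ \le\ \Gamma.$$

*(d) If $\delta^{(2)}=0$, then $\mathrm{dgm}(D)=\Pi$ in every degree. The finite 0D deaths equal the star weights $(r_u)_{u\neq s}$ as a multiset if and only if $\delta_s=0$.*

*Proof sketch (full proof in Appendix A).* Fix $t\le t'$. At scale $t'$, the vertices with $\bar r_u\le t'$ span a cone $C$. The map $H_k(K_t)\to H_k(K_{t'})$ factors through $H_k(C\cup K_t)$. We build $C\cup K_t$ from $C$ by inserting the other vertices in order, and Fact 2 bounds the contribution of each. The sum of these bounds is $\rho_{\Lambda_k}(t,t')$. Counting the vertices and edges of the same complex gives (b). Part (c) uses the nearest-neighbour counting argument of Borůvka (1926). □

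By (1), a sink order recovers all of Theorem 1 of Anonymous (2026), and the improvement is strict. Consider a previous-token head with $A_{10}=1$, and with $A_{u0}=\alpha<\frac12$ and $A_{u,u-1}=1-\alpha$ for $u\ge2$. It has $\delta_0=1-2\alpha$, so the earlier theorem places $P_0$ in an interval of width $(N-2)(1-2\alpha)$. Here $\delta^{(2)}=0$, and part (d) gives the entire barcode exactly.

Both constants in (c) are attained on three vertices $s,u,v$ with $r_u=1$ and $D_{uv}=\frac12$. Take $r_v=1$ for the lower bound and $r_v=0$ for the upper bound.

Below, $d_B$ and $W_p$ are the bottleneck and Wasserstein distances with the $\ell^\infty$ ground metric.

**Corollary 1** (The whole barcode is the parent diagram, up to $\delta^{(2)}$). *In every degree, $d_B(\mathrm{dgm}(D),\Pi)\le\delta^{(2)}$. For $1\le p<\infty$,*
$$W_p(\mathrm{dgm}_0(D),\Pi)^p+2^p\,W_p(\mathrm{dgm}_1(D),\emptyset)^p\ \le\ \sum_{u\ne s}\sum_{j\ge2}e_{u,j}^p.$$

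A vectorization that is $L$-Lipschitz in $d_B$ is therefore within $L\delta^{(2)}$ of a function of the numbers $\mu_u$.

**Corollary 2** (The critical exponent in degree $k$ is $k$). *Let $k\ge1$ and let $\theta_u=\sum_{j>k}e_{u,j}$. For $k\le p\le\infty$,*
$$\|\mathrm{dgm}_k(D)\|_p\ \le\ \frac1k\,\|\theta\|_p.\tag{4}$$
*The constant $1/k$ is attained for each such $p$. For $0<p<k$, no constant independent of $N$ can replace it. Both sharpness claims hold already for causal attention.*

By *causal attention* we mean a lower-triangular row-stochastic matrix $A$ on tokens $0,\dots,N-1$, with $D_{uv}=1-A_{uv}$ for $v<u$.

**Corollary 3** (Causal attention). *Take $s=0$ and order the tokens by position. Let $a_{u,j}$ be the $j$-th largest of $A_{u0},\dots,A_{u,u-1}$ (zero if $j>u$), and let $\alpha_u=\min_{1\le v\le u}A_{v0}$. Then $\mu_u=1-a_{u,1}$ and $e_{u,j}=[a_{u,j}-\alpha_u]_+$. Consequently:*

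*(a) the whole barcode is within bottleneck distance $\max_u[a_{u,2}-\alpha_u]_+$ of the diagram with finite 0D deaths $1-a_{u,1}$ and no higher bars;*

*(b) bars of degree $k\ge1$ have length at most $[\frac1{2k}-\alpha_{N-1}]_+$;*

*(c) for $p\ge k\ge1$, $\ \|\mathrm{dgm}_k(D)\|_p\le\frac1k\|(1-a_{u,1})_{u\ge1}\|_p\le\frac1k\|(1-A_{u0})_{u\ge1}\|_p$;*

*(d) $P_1\le P_0$.*

No sink is assumed here. By (a), a head in which each token has one dominant earlier target has a nearly first-order barcode, whether or not the tokens share that target. By (c), the sink column alone bounds the higher barcodes in $\ell^p$ for $p\geq k$, whatever the value of $\delta_0$.

**Remark 1** (Choice of order). In a sink order, a token with weak sink attention creates defects only on its own edges. In the positional order, the defects of each token sum to at most 1. Theorem 1 holds for both orders, so one may use whichever bound is smaller.

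**Degree one, bar by bar.** In degree 1, domination can be strengthened to an injection. This also bounds the number of bars, and extends (2) to every non-decreasing $\varphi$ with $\varphi(0)=0$.

**Proposition 1.** *There is an injection $\mathrm{dgm}_1(D)\to\Lambda_1$ that sends each bar to an interval containing it.*

**The error of TOHA's first-order counterpart.** Split the tokens into a non-empty prompt prefix $P$ and a non-empty response $R$. TOHA's score $d(R,P)$ is $1/|R|$ times the 0D total persistence obtained after setting all prompt–prompt distances to zero. For $u\in R$, put $\pi_u=\max_{v\in P}A_{uv}$.

**Proposition 2.** *For causal attention, let $\gamma^P_u=\max_{v\in R\setminus\{u\}}[\max(A_{uv},A_{vu})-\pi_u]_+$ (zero if $|R|=1$), and let $\bar\gamma$ be its mean over $R$. Then*
$$\bar\gamma/2\ \le\ \frac1{|R|}\sum_{u\in R}(1-\pi_u)-d(R,P)\ \le\ \bar\gamma.$$

Anonymous (2026, Proposition 1) bounds the middle term between $0$ and $\frac{|R|-1}{|R|}\max_u\gamma_u^P$. Proposition 2 determines it within a factor of 2.

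## 4 SHARPNESS

### 4.1 THE ENVELOPE IS ATTAINED

**Theorem 2** (Optimality). *Fix $k\ge1$ and a finite non-empty set $U$. For each $u\in U$, prescribe numbers $0\le b_{u,1}\le\dots\le b_{u,n_u}<r_u$, and let $n=\max_un_u$. There are dissimilarities $D^+$ and $D^-$ on $\{s,y_1,\dots,y_n\}\cup U$, with the same distances to $s$, such that in every sink order:*

*(a) each $u\in U$ is at distance $r_u$ from $s$, its positive defects are exactly the numbers $r_u-b_{u,j}$, and no $y_i$ has a positive defect;*

*(b) $\mathrm{dgm}_k(D^+)=\Lambda_k$ and $\mathrm{dgm}_k(D^-)=\emptyset$.*

*If $r_u\le1$ and $(1-r_u)+\sum_j(1-b_{u,j})\le1$ for all $u$, both can be taken to be causal attention.*

*Proof sketch (full proof in Appendix A).* Join the vertices $y_i$ to $s$ and arrange them as a Turán complex. Attach each $u$ to $y_j$ at scale $b_{u,j}$. The links of the vertices $u$ are then extremal at all scales simultaneously, and their contributions do not interact. To obtain $D^-$, replace the Turán complex by a simplex. □

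So no term of (2) can be reduced in a bound that depends only on the positive defects. Also, $D^+$ and $D^-$ share their sink column and all their defects. Any estimate of $P_k$ from those data errs by at least $\frac12\|\Lambda_k\|_1$ on one of the two.

### 4.2 WORST-CASE GROWTH WITH SEQUENCE LENGTH

Let $M_{k,p}(N)$ be the supremum of $\|\mathrm{dgm}_k(D)\|_p^p$ over causal attention on $N$ tokens.

**Proposition 3.** *Fix $k\ge1$ and a finite $p\ge1$.*

*(a) $M_{1,1}(N)=\sum_{u=1}^{N-1}\big(1-1/\lceil u/2\rceil\big)=N-2\ln N+O(1)$.*

*(b) If $p\le k$, then as $N\to\infty$,*
$$\Big(\frac{k}{k+1}\Big)^{k-p}-o(1)\ \le\ \frac{(k-p+1)\,k^k}{N^{k-p+1}}\,M_{k,p}(N)\ \le\ 1.$$

*(c) If $p\ge k$, then $M_{k,p}(N)=(c_{k,p}+o(1))N$, where $c_{k,p}=\sup_{d\ge1}T_k(d)/d^p$.*

The maximum in (a) is attained when each token attends uniformly to the earlier tokens of opposite parity. For i.i.d. uniform weights, $P_1$ grows linearly in expectation (Hiraoka & Shirai, 2017; Hino & Kanazawa, 2019). For causal attention, a linear upper bound holds for every matrix. The fitted length exponents above 1 in Anonymous (2026, Table 11) therefore cannot persist as $N$ grows.

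## 5 DISCUSSION

**What controls attention-graph topology.** Each token's strongest link to a predecessor is accounted for by the parent diagram. All remaining error in degrees 0 and 1 is bounded by one sum over the weaker links. Degree $k$ requires some token to have $2k$ positive defects. A sink helps by lowering the defects, and concentrated rows give the same kind of reduction without one.

**Limitations.** We have not measured the envelope on trained models, and we make no claim about detection accuracy. In positive degree it is a worst-case bound, as $D^-$ shows. Theorem 2 treats one degree at a time and uses auxiliary vertices. For $k\ge2$ we prove domination of ranks, not a bar-by-bar injection. For $1\le p<k$, Proposition 3(b) determines the leading constant only within a factor below 3. Zigzag persistence across layers is not covered.

## REFERENCES

M. Adamaszek. Extremal problems related to Betti numbers of flag complexes. *Discrete Applied Mathematics*, 173:8–15, 2014.

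Anonymous. Topological hallucination detectors on decoder attention reduce to first-order statistics. Submission to ICLR 2027, 2026.

A. Balitskiy, B. Coskunuzer, and F. Mémoli. Geometric bounds for persistence. arXiv:2403.13980, 2024.

J. A. Barmak and E. G. Minian. Strong homotopy types, nerves and collapses. *Discrete & Computational Geometry*, 47(2):301–328, 2012.

U. Bauer and M. Lesnick. Induced matchings and the algebraic stability of persistence barcodes. *Journal of Computational Geometry*, 6(2):162–191, 2015.

A. Bazarova et al. Hallucination detection in LLMs with topological divergence on attention graphs. In *ACL*, 2026.

L. Beers and M. B. Botnan. Extremal Betti numbers and persistence in flag complexes. In *SoCG*, 2025. Statement numbers follow arXiv:2502.21294.

J. Binkowski, K. Adamczewski, and T. Kajdanowicz. Attention sinks as internal signals for hallucination detection in large language models. In *ICML*, 2026.

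O. Borůvka. O jistém problému minimálním. *Práce Moravské Přírodovědecké Společnosti*, 3:37–58, 1926.

P. Bubenik. Statistical topological data analysis using persistence landscapes. *Journal of Machine Learning Research*, 16:77–102, 2015.

J. C. Gower and G. J. S. Ross. Minimum spanning trees and single linkage cluster analysis. *Applied Statistics*, 18(1):54–64, 1969.

G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

M. Hino and S. Kanazawa. Asymptotic behavior of lifetime sums for random simplicial complex processes. *Journal of the Mathematical Society of Japan*, 71(3):765–804, 2019.

Y. Hiraoka and T. Shirai. Minimum spanning acycle and lifetime of persistent homology in the Linial–Meshulam process. *Random Structures & Algorithms*, 51(2):315–340, 2017.

M. Kahle. Topology of random clique complexes. *Discrete Mathematics*, 309(6):1658–1671, 2009.

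D. N. Kozlov. Convex hulls of $f$- and $\beta$-vectors. *Discrete & Computational Geometry*, 18:421–431, 1997.

L. Kushnareva et al. Artificial text detection via examining the topology of attention maps. In *EMNLP*, 2021.

S. Lim, F. Mémoli, and O. B. Okutan. Vietoris–Rips persistent homology, injective metric spaces, and the filling radius. *Algebraic & Geometric Topology*, 24, 2024.

W. Mantel. Problem 28. *Wiskundige Opgaven*, 10:60–61, 1907.

F. Mémoli and O. B. Okutan. Quantitative simplification of filtered simplicial complexes. *Discrete & Computational Geometry*, 65, 2021.

P. Skraba and K. Turner. Wasserstein stability for persistence diagrams. arXiv:2006.16824, 2020.

G. Xiao, Y. Tian, B. Chen, S. Han, and M. Lewis. Efficient streaming language models with attention sinks. In *ICLR*, 2024.

## A PROOFS

We write $K_t[W]$ for the subcomplex induced on $W\subseteq V$, and $d_u(t)=\#\{v\prec u:D_{uv}\le t\}$. All bars of positive degree are bounded, because $K_t$ is a simplex for large $t$. All bars start at non-negative scales, so ranks need only be compared for $0\le t\le t'$.

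### A.1 THEOREM 1

The first lemma is the usual reduction of convex sums to hinge functions (Hardy et al., 1934).

**Lemma 1** (From ranks to lengths). *If $B\sqsubseteq B'$, then no bar of $B$ is longer than the longest bar of $B'$. Moreover $\sum_{I\in B}\varphi(|I|)\le\sum_{I\in B'}\varphi(|I|)$ for every non-decreasing convex $\varphi$ with $\varphi(0)=0$.*

*Proof.* For $x\ge0$, a bar $[b,d)$ is counted by $\rho_B(t,t+x)$ exactly when $b\le t<d-x$. Hence
$$\sum_{I\in B}[\,|I|-x\,]_+=\int_{\mathbb R}\rho_B(t,t+x)\,dt\ \le\ \int_{\mathbb R}\rho_{B'}(t,t+x)\,dt=\sum_{I\in B'}[\,|I|-x\,]_+.$$
Taking $x$ to be the longest length in $B'$ (zero if $B'$ is empty) proves the first claim. For the second, interpolate $\varphi$ linearly between $0$ and the finitely many lengths that occur. The interpolant has non-negative, non-decreasing slopes. It is therefore a non-negative combination of functions $[\,\cdot-x]_+$ with $x\ge0$. □

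*Proof of Theorem 1.* Fix $0\le t\le t'$ and put $O=\{u:\bar r_u>t'\}$. This is a final segment of the order, and $s\notin O$.

*Step 1: the rank function of the envelope.* An interval $[b_{u,j},\bar r_u)$ is counted at $(t,t')$ exactly when $u\in O$ and $j\le d_u(t)$. The multiplicities telescope, so
$$\rho_{\Lambda_k}(t,t')=\sum_{u\in O}T_k(d_u(t)).\tag{5}$$

*Step 2: (a).* Let $C=K_{t'}[V\setminus O]$. Each of its vertices has $r_u\le t'$, so $C$ is a cone with apex $s$. Put $Z=C\cup K_t$. Since $K_t\subseteq Z\subseteq K_{t'}$,
$$\rho_{\mathrm{dgm}_k(D)}(t,t')\le\beta_k(Z).\tag{6}$$

The simplices of $Z$ outside $C$ are the simplices of $K_t$ whose last vertex lies in $O$. So $Z$ arises from $C$ by inserting the vertices $u\in O$ in order, each as a cone over
$$L_u(t)=K_t[\{v\prec u:D_{uv}\le t\}].$$
This is a flag complex on $d_u(t)$ vertices, and it lies in the part already built.

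If $X'$ is obtained from $X$ by attaching a cone over a subcomplex $L$, then $H_k(X',X)\cong\tilde H_{k-1}(L)$. The exact sequence of the pair gives $\beta_k(X')\le\beta_k(X)+\tilde\beta_{k-1}(L)$. Since $\beta_k(C)=0$, Fact 2 yields
$$\beta_k(Z)\le\sum_{u\in O}T_k(d_u(t)).\tag{7}$$
Equations (5)–(7) prove $\mathrm{dgm}_k(D)\sqsubseteq\Lambda_k$. The bars of $\Lambda_k$ have lengths $e_{u,j}$ with $j\ge2k$, so Lemma 1 gives the rest of (a).

*Step 3: the gaps.* In each component of $K_t$ that does not contain $s$, the first vertex $u$ is adjacent to no predecessor, so $\mu_u>t$. By Fact 1, $\#\{j:w_j>t\}\le\#\{u:\mu_u>t\}$ for every $t\geq 0$. This gives $w_j\le\mu_{(j)}$.

The index sets $\{j:\mu_{(j)}>t'\}$ and $\{j:w_j>t\}$ are both final segments of $\{1,\dots,N-1\}$. The gaps counted at $(t,t')$ are those indexed by the first set and not by the second. Therefore
$$\rho_G(t,t')=\big[\,m-\tilde\beta_0(K_t)\,\big]_+,\qquad m=\#\{u\ne s:\mu_u>t'\}.\tag{8}$$

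*Step 4: (b).* The relative chain complex of $(Z,C)$ has $|O|$ generators in degree 0 and $\sum_{u\in O}d_u(t)$ generators in degree 1. As $C$ is contractible, its homology is the reduced homology of $Z$. Its boundary map from degree 1 to degree 0 thus has rank $|O|-\tilde\beta_0(Z)$, and
$$\beta_1(Z)\le\sum_{u\in O}\big(d_u(t)-1\big)+\tilde\beta_0(Z).$$

We have $d-1=T_1(d)$ for $d\ge1$, and $d-1=T_1(d)-1$ for $d=0$. If $\mu_u>t'$, then $d_u(t)=0$. Also $u\in O$ in that case, because $\mu_u\le r_u\le\bar r_u$. So at least $m$ vertices of $O$ have $d_u(t)=0$. Finally, $\tilde\beta_0(Z)\le\tilde\beta_0(K_t)$, since $Z$ contains $K_t$ and has the same vertices. Using (5),
$$\beta_1(Z)+m-\tilde\beta_0(K_t)\le\rho_{\Lambda_1}(t,t').$$
By (5) and (7), also $\beta_1(Z)\le\rho_{\Lambda_1}(t,t')$. These two inequalities, with (6) and (8), give $\mathrm{dgm}_1(D)\sqcup G\sqsubseteq\Lambda_1$. The gaps have total length $\sum_u\mu_u-P_0$, so Lemma 1 with $\varphi(x)=x$ gives (3).

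*Step 5: (c).* Root an MST at $s$, and let $w(u)$ be the weight of the edge from $u$ to its parent. By Fact 1, these are the finite deaths. Clearly $w(u)\ge\min_{v\ne u}D_{uv}=r_u-\gamma_u$. Replacing the parent edge of $u$ by $\{s,u\}$ gives a spanning tree, so $w(u)\le r_u$. Equality holds for every child of $s$. Summing gives $S_s-P_0\le\Gamma$.

For the lower bound, let $F_t=\{u:r_u>t\}$. Let $n(t)$ be the number of vertices of $F_t$ that are not isolated in $K_t$. Every component avoiding $s$ lies inside $F_t$, and it is either an isolated vertex or has at least two vertices. Hence
$$\tilde\beta_0(K_t)\le\big(|F_t|-n(t)\big)+\tfrac12n(t).$$
A vertex $u$ is counted by $n(t)$ exactly when $r_u-\gamma_u\le t<r_u$. Integrating over $t\ge0$ gives $P_0\le S_s-\Gamma/2$.

*Step 6: (d).* If $\delta^{(2)}=0$, every $\Lambda_k$ is empty. By (a) and (b), there are then no bars of positive degree and no gaps. If $\delta_s=0$, then every $\gamma_u$ vanishes by (1), so $w(u)=r_u$. Conversely, if the deaths equal the star weights, then $P_0=S_s$. Part (c) forces $\Gamma=0$, and hence $\delta_s=0$. □

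### A.2 THEOREM 2

*Step 1: construction.* Let $M=\max(1,\max_ur_u)$. Choose $0\le c_1\le\dots\le c_n<M$ with $c_j\le b_{u,j}$ whenever $j\le n_u$; the choice $c_j=0$ always works. Define $D^+$ by

- $D_{sy_j}=c_j$ and $D_{su}=r_u$;
- $D_{y_iy_j}=c_j$ for $i<j$ with $i\not\equiv j\pmod k$;
- $D_{uy_j}=b_{u,j}$ for $j\le n_u$;
- all other off-diagonal entries equal to $M$.

Define $D^-$ in the same way, but with $D_{y_iy_j}=c_j$ for all $i<j$.

In a sink order, a positive defect comes from an edge shorter than the larger of its endpoints' distances to $s$. It belongs to the later endpoint. In both matrices, the only such edges are the $uy_j$ with $j\le n_u$. For these, $c_j\le b_{u,j}<r_u$, so $y_j\prec u$. This proves (a).

*Step 2: the homology splits.* Let $t<M$, and let $C_t$ be the cone induced in $K_t$ by the vertices within distance $t$ of $s$. A vertex $y_j$ outside $C_t$ is isolated, because all its edges have length at least $c_j$. No two vertices of $U$ are adjacent. If $u\in U$ has $r_u>t$, its link $L_u(t)$ has vertex set $\{y_1,\dots,y_{d_u(t)}\}$ and lies in $C_t$.

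The relative chain complex of $(K_t,C_t)$ therefore splits, and for $k\ge1$,
$$H_k(K_t)\cong H_k(K_t,C_t)\cong\bigoplus_{u\in U:\ r_u>t}\tilde H_{k-1}(L_u(t)).$$
For $t\le t'<M$, the persistence map sends the summand of $u$ to zero if $r_u\le t'$. Otherwise it acts on that summand by the inclusion $L_u(t)\subseteq L_u(t')$.

*Step 3: (b).* For $j\le d_u(t)$ we have $c_j\le b_{u,j}\le t$. In $D^-$, each $L_u(t)$ is thus a simplex or empty, and $H_k(K_t)=0$.

In $D^+$, the link $L_u(t)$ is the $k$-partite Turán complex on $d_u(t)$ vertices. These complexes have dimension at most $k-1$, so inclusions among them are injective on $\tilde H_{k-1}$. By Fact 2, the persistence map has rank $\sum_{u\in U:\,r_u>t'}T_k(d_u(t))$. By (a) and (5), this is $\rho_{\Lambda_k}(t,t')$. For $t'\ge M$, both ranks vanish. The rank function determines the barcode, so $\mathrm{dgm}_k(D^+)=\Lambda_k$.

*Step 4: causal attention.* Under the additional hypothesis, $M=1$. The numbers $1-b_{u,j}$ are non-increasing in $j$ and sum to at most 1, so $1-b_{u,j}\le1/j$. We may therefore take $c_j=1-1/j$.

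List the tokens as $s,y_1,\dots,y_n$, followed by $U$, and put $A=1-D^\pm$ below the diagonal. Row $y_j$ has $j$ entries there, each equal to $0$ or $1/j$. Row $u$ has mass at most 1 by hypothesis. Placing the remaining mass of each row on the diagonal makes $A$ row-stochastic. □

We will use the following *flat example*. Take $r_u=1$ and $b_{u,1}=\dots=b_{u,d}=1-1/d$ for every $u\in U$. This gives causal attention on $|U|+d+1$ tokens, and the positional order is a sink order. The degree-$k$ barcode of $D^+$ consists of $|U|\,T_k(d)$ bars of length $1/d$.

### A.3 COROLLARIES 1–3

*Proof of Corollary 1.* Match $[0,w_j)$ with $[0,\mu_{(j)})$, at a cost equal to the length of the gap. Send each bar of positive degree to the diagonal, at a cost of half its length. Theorem 1(a,b) bounds each cost by $\delta^{(2)}$. Theorem 1(b) with $\varphi(x)=x^p$ gives the Wasserstein bound. □

*Proof of Corollary 2.* Let $e_1\ge e_2\ge\dots\ge0$ be finitely supported, and let $1\le p<\infty$. Write $e=\sum_d(e_d-e_{d+1})\mathbf 1_{\{1,\dots,d\}}$. Minkowski's inequality with weights $\tau_k(j)$ gives
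$$\Big(\sum_j\tau_k(j)\,e_j^p\Big)^{1/p}\le\sum_d(e_d-e_{d+1})\,T_k(d)^{1/p}.\tag{9}$$

For $d<2k$ we have $T_k(d)=0$. For $d\ge2k$, the AM–GM inequality gives $T_k(d)\le((d-k)/k)^k$, and $(d-k)/k\ge1$. So if $p\ge k$, then $T_k(d)^{1/p}\le[d-k]_+/k$ for every $d$. Summation by parts gives
$$\sum_d(e_d-e_{d+1})[d-k]_+=\sum_{j>k}e_j.$$
Thus vertex $u$ contributes at most $(\theta_u/k)^p$ to the right side of (2) when $\varphi(x)=x^p$. This proves (4) for finite $p$. For $p=\infty$, use $e_{u,2k}\le\frac1k(e_{u,k+1}+\dots+e_{u,2k})\le\theta_u/k$.

In the flat example with $|U|=1$ and $d\ge2k$,
$$\frac{\|\mathrm{dgm}_k\|_p}{\|\theta\|_p}=\frac{T_k(d)^{1/p}}{d-k}.$$
At $d=2k$ this equals $1/k$ for every $p$. If $p<k$, it tends to infinity with $d$, since $T_k(d)\sim(d/k)^k$. □

*Proof of Corollary 3.* In the positional order, $b_{u,j}=1-a_{u,j}$ for $j\le u$, and $\bar r_u=1-\alpha_u$. This gives the formulas for $\mu_u$ and $e_{u,j}$, and (a) follows from Corollary 1. Part (b) follows from Theorem 1(a), because $a_{u,2k}\le1/(2k)$ and $\alpha_u\ge\alpha_{N-1}$. Row normalization gives
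$$\theta_u\le\sum_{j\ge2}e_{u,j}\le1-a_{u,1}=\mu_u\le1-A_{u0}.$$
Now (c) follows from (4). Substituting $\sum_{j\ge2}e_{u,j}\le\mu_u$ into (3) gives (d). □

### A.4 PROPOSITIONS 1 AND 2

*Proof of Proposition 1.* We use Theorem 4.2 of Bauer & Lesnick (2015): the bars of a submodule or quotient of a pointwise finite-dimensional persistence module inject into the bars of that module, each into a bar containing it.

Number the edges from $u$ to its predecessors as $(u,1),(u,2),\dots$, so that $(u,j)$ has length $b_{u,j}$. Let $E_t$ be the vector space spanned by the edges $(u,j)$ with $j\ge2$ and $b_{u,j}\le t<\bar r_u$. The structure maps keep a basis element until scale $\bar r_u$ and then send it to zero. The persistence module $E$ has barcode $\Lambda_1$. Discarding the coefficients of all other edges defines a morphism $f_t:Z_1(K_t)\to E_t$ from the module of 1-cycles.

Suppose $z\ne0$ and $f_t(z)=0$. Let $u$ be the last vertex in the support of $z$. Since $z$ is a cycle, it uses at least two edges at $u$, so it uses some $(u,j)$ with $j\ge2$. The coefficient of that edge was discarded, which forces $\bar r_u\le t$. Thus $z$ lies in the cone $K_t[\{v:\bar r_v\le t\}]$ and is a boundary.

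It follows that the degree-1 persistence module is a quotient of $Z_1/\ker f\cong\operatorname{im}f$, which is a submodule of $E$. Applying the cited theorem twice gives the injection. □

*Proof of Proposition 2.* As in Anonymous (2026), contract $P$ to a vertex $*$. The resulting matrix $Q$ on $\{*\}\cup R$ has $Q_{*u}=1-\pi_u$, and $Q_{uv}=D_{uv}$ for $u,v\in R$. Prompt–prompt edges have weight zero, so $|R|\,d(R,P)=P_0(Q)$ by Fact 1. With apex $*$, the excess of $u$ is $\gamma_u^P$. Apply Theorem 1(c) and divide by $|R|$. □

### A.5 PROPOSITION 3

*Step 1: upper bounds in (b) and (c).* In the positional order, $e_{u,d}=0$ for $d>u$, and
$$\sum_dd\,(e_{u,d}-e_{u,d+1})=\sum_je_{u,j}\le1.$$
By (2) and (9),
$$\|\mathrm{dgm}_k(D)\|_p^p\le\sum_{u=1}^{N-1}\ \max_{1\le d\le u}\frac{T_k(d)}{d^p}.$$
For $p\le k$, the $u$-th term is at most $u^{k-p}/k^k$, and $\sum_{u=1}^{N-1}u^{k-p}\le N^{k-p+1}/(k-p+1)$. For $p\ge k$, each term is at most $c_{k,p}$, which is finite because $T_k(d)\le(d/k)^k$.

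*Step 2: lower bound in (c).* For each fixed $d$, the flat example gives $M_{k,p}(N)\ge(N-d-1)\,T_k(d)/d^p$ when $N\ge d+2$. Divide by $N$, let $N\to\infty$, and take the supremum over $d$.

*Step 3: lower bounds in (a) and (b).* Let token $u\ge1$ attend uniformly to the earlier tokens that are not congruent to $u$ modulo $k+1$. There are $m_u=u-\lfloor u/(k+1)\rfloor$ of them, and $m_u$ is non-decreasing in $u$.

For $t<1$, the complex $K_t$ is therefore a $(k+1)$-partite Turán complex on an initial segment of the tokens, together with isolated vertices. It has dimension at most $k$, so no degree-$k$ bar dies before scale 1. All of them die at scale 1, where $K_1$ is a simplex. By Fact 2, token $u$ adds
$$T_{k+1}(u+1)-T_{k+1}(u)=T_k(m_u)$$
bars $[1-1/m_u,1)$. Hence
$$\|\mathrm{dgm}_k(D)\|_p^p=\sum_{u=1}^{N-1}\frac{T_k(m_u)}{m_u^p}.$$
Since $m_u\sim ku/(k+1)$ and $T_k(d)\sim(d/k)^k$, this gives the lower bound in (b). For $k=p=1$ we have $m_u=\lceil u/2\rceil$, and the sum is the one in (a).

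*Step 4: upper bound in (a).* Put $\lambda_u=1-1/\lceil u/2\rceil\ge0$ for $u\ge1$. We claim that for every graph $F$ on $\{0,\dots,N-1\}$, its flag complex $X(F)$ satisfies
$$\beta_1(X(F))\le\sum_{vu\in F,\ v<u}\lambda_u.\tag{10}$$

We first delete triangles, as in Beers & Botnan (2025, Proposition 22). If an edge $g$ lies in a triangle, every 1-cycle can be rerouted along the other two sides. So $H_1(X(F-g))\to H_1(X(F))$ is onto. Deleting $g$ does not decrease the left side of (10) and does not increase the right side. We may therefore assume that $F$ is triangle-free, and treat one component at a time.

Let the component have vertices $u_0<\dots<u_h$, so that $u_i\ge i$. Let $x_i$ be the number of earlier neighbours of $u_i$. The first Betti number of the component is $\sum_{i=1}^hx_i-h$.

A triangle-free graph on $q$ vertices has at most $\lfloor q^2/4\rfloor$ edges (Mantel, 1907). Hence, for every $l\le h$,
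$$\sum_{i=1}^lx_i\le\Big\lfloor\frac{(l+1)^2}4\Big\rfloor=\sum_{i=1}^l\lceil i/2\rceil.$$
The weights $1/\lceil i/2\rceil$ are positive and non-increasing, so summation by parts gives
$$\sum_{i=1}^h\frac{x_i}{\lceil u_i/2\rceil}\le\sum_{i=1}^h\frac{x_i}{\lceil i/2\rceil}\le h.$$
Thus $\sum_ix_i-h\le\sum_ix_i\lambda_{u_i}$, which proves (10).

For $v<u$, the edge $vu$ belongs to $K_t$ for a set of $t\in[0,1)$ of measure $A_{uv}$. Integrating (10) over $t$ gives
$$P_1=\int_0^1\beta_1(K_t)\,dt\le\sum_{u=1}^{N-1}\lambda_u\sum_{v<u}A_{uv}\le\sum_{u=1}^{N-1}\lambda_u.$$
This matches Step 3. Finally, $\sum_{u=1}^{N-1}1/\lceil u/2\rceil=2\ln N+O(1)$. □
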